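\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tlat}{T_{\mathrm{lat}}}
\newcommand{\eps}{\varepsilon}

\title{Prioritized Constrained Task Execution for Finite-Time\\ Ordering-Flexible Multi-Vehicle Platoon Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast vehicles on different lanes of a straight road can merge into a platoon whose ordering is not prescribed. The C2TE algorithm of Hu et al.\ completes this mission asymptotically, for an integrator approximation of the vehicles with unbounded inputs, and its authors left finite-time merging open. We give a distributed controller that completes it exactly, in finite time and without collisions, for $N$ kinematic bicycles with bounded speed, heading and steering. The vehicles start aligned with their lanes at safe same-lane distances, share a virtual target and a sufficiently fast sampling clock of period $h$, and measure exact positions within a limited range. They need no memory, no inter-vehicle messages and no knowledge of $N$. Let $\Topt$ be the least time in which a centralized planner, free to choose the ordering, forms a platoon whose span contains the target. From every such initial state, our completion time is at most $\kappa\Topt+O(hN)$ plus the duration of one lane change, where $\kappa=1$ if the initial sensing graph is connected and $\kappa=2$ otherwise. Against a planner that must keep a margin in the final spacing, we obtain a bound with constants independent of $N$. Finally, we show that both losses are unavoidable in the worst case for deterministic local controllers that do not know $N$. The factor $2$ cannot be lowered, even with memory and local communication, and with one communication round per sample an additive term of order $hN$ is necessary.
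\end{abstract}

\section{Introduction}

Multi-vehicle platoon (MVP) merging asks vehicles on several lanes to form a single string on a desired lane. The maneuver occupies the road while it lasts, so its duration matters as well as its success. Earlier work bears on this question in three ways: ordering-fixed platooning, ordering-flexible platooning, and time-optimal coordination of simpler agents.

In ordering-fixed platooning, each vehicle is assigned a predecessor. Chen et al.\ \cite{chen} proved safety and asymptotic stability of merging for second-order bicycles on curved multi-lane roads, with a fixed graph and distinct initial longitudinal positions. Trakas et al.\ \cite{trakas} treated safety under input constraints for a given string. Barooah et al.\ \cite{barooah} showed that front--rear asymmetry improves the scaling of a linear platoon's stability margin. These results do not compare a merging time with the best possible one.

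In ordering-flexible platooning, the ordering results from the interaction of the vehicles \cite{lan,hu23,hu26}. The closest work is the coordinated constrained task execution (C2TE) algorithm of Hu, Zhou, Wei, Cheng and Lv \cite{c2te}. Its main result \cite[Theorem 5.2]{c2te} states collision avoidance and asymptotic convergence to a platoon whose gaps lie in an interval $(r,\rho)$. That result concerns a single-integrator approximation of the bicycle and imposes no input bounds. It assumes that a first stage has separated all vehicles by $\rho$, and the first stage excludes vehicles that start side by side. The finite-time analysis of the whole mission is posed as open in \cite[Remark 5.2 and Section 7]{c2te}. Recent finite-time control barrier functions \cite{li,chenli} enforce an initially violated constraint under input bounds, but do not address the completion time of a locally sensing team of arbitrary size.

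For simpler agents, comparisons with a centralized optimum are known. The signed gradient flow of Cort\'es \cite{cortes} reaches consensus in minimum time on a fixed connected graph, through continuous-time sliding modes. Notarstefano and Bullo \cite{nb} approach the minimum rendezvous time of a connected team by flooding messages and storing estimates. Competitive strategies for gathering and chain formation appear in \cite{degener}, running times of expanding formations in \cite{maxchain,maxline}, and centralized spreading of points in \cite{dj}. Merging is a different problem: some gaps must open while others close, same-lane vehicles must stay apart meanwhile, and the sensing graph may be disconnected.

To solve it, we keep the constraint-based viewpoint and the virtual target of \cite{c2te}, but design a new controller. It ranks the front and rear spacing constraints instead of weighting them, and gives them different margins. The contributions are as follows.

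\begin{enumerate}
\item Under Assumptions~\ref{as:init}--\ref{as:sample} (safe aligned initial states, a shared target, exact local measurements and fast synchronized sampling), we attain all objectives of \cite[Theorem 5.2]{c2te} exactly and in finite time, on the bicycle model itself and with bounded inputs. Side-by-side starts are allowed, and no team-wide change of stage is needed.

\item For platoons whose span contains the target, we bound the completion time from every such initial state by
\[
T\le \kappa\,\Topt+22h\Lambda+4h+\Tlat .
\]
Here $\kappa=1$ for a connected initial state and $\kappa=2$ otherwise, $\Tlat$ bounds the duration of one lane change, and $\Lambda\le N$ is defined in \eqref{eq:Lambda} (Theorem~\ref{th:main}).

\item For deterministic local controllers that do not know $N$, we prove that the factor $2$ is optimal. For sampled ones, we prove that the term $h\Lambda$ is necessary in the worst case, up to a constant factor (Theorem~\ref{th:lower}).
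\end{enumerate}

Several ingredients are borrowed. They are task priorities for inequality constraints \cite{kanoun}, one-step barrier conditions \cite{agrawal}, the min-type car-following update of Newell \cite{newell}, and comparison with moving affine profiles, as used for monotone schemes \cite{cl}. The separation of steering from speed is as in \cite{chen}, and the lower bounds use indistinguishability arguments of the kind standard in distributed computing \cite{linial}. To our knowledge, the combination of ranks and unequal margins, and the resulting time bounds, are new.

Sections~2 and~3 give the model and the problem. Section~4 presents the controller, and Section~5 analyzes it. Section~6 gives the lower bounds and an example, and Section~7 concludes. Longer proofs are in the Appendix.

We write $\|\cdot\|$ for the maximum norm and $\Pi_I$ for the nearest-point projection onto a closed interval $I$, and we set $\sgn 0=0$.

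\section{Preliminaries}

\subsection{Multi-Vehicle System}
Vehicles $i=1,\dots,N$, with wheelbases $L_i$, obey the kinematic bicycle model
\begin{equation}\label{eq:bike}
\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=v_i\frac{\tan\psi_i}{L_i}.
\end{equation}
The inputs are the speed $v_i$ and the steering angle $\psi_i$. Given a cruising speed $v_d$, a motion is \emph{admissible} if
\begin{equation}\label{eq:bounds}
|\dot x_i-v_d|\le U,\qquad |\theta_i|\le\bar\theta,\qquad |\psi_i|\le\bar\psi ,
\end{equation}
where $0<U<v_d$ and $\bar\theta,\bar\psi\in(0,\pi/2)$. In particular, no vehicle stops or reverses.

\subsection{Desired Lane and Virtual Target}
The lanes are parallel to the $x$-axis, and the desired lane has center line $y=y_d$. A virtual target moves along it with $\dot x_d=v_d$. We use the relative positions $z_i=x_i-x_d$. The safe distance $r$, the largest allowed gap $\rho$ and the sensing range $R$ satisfy $0<r<\rho\le R$. As in \cite{c2te}, vehicle $i$ \emph{sees} vehicle $j$ if $|x_i-x_j|\le R$.

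\subsection{Prioritized Task Execution}
For nonempty closed intervals $I,J$, the minimizers of $\dist(\cdot,J)$ over $I$ form the interval $\Pi_I(J)$, and
\begin{equation}\label{eq:compose}
\Pi_{\Pi_I(J)}=\Pi_I\circ\Pi_J .
\end{equation}
Indeed, both sides equal $\Pi_{I\cap J}$ if the intervals meet. Otherwise, both are constant and equal to the endpoint of $I$ nearest to $J$. A ranked list of interval constraints is therefore executed by composing projections.

\section{Problem Formulation}

\subsection{Finite-Time Ordering-Flexible MVP Merging}

\begin{definition}\label{def:merge}
A motion is \emph{safe} if, at every time, any two vehicles with $|x_i-x_j|<r$ are on the center lines of different lanes with zero heading. Its \emph{completion time} $T\in[0,\infty]$ is the infimum of the times after which the following objectives always hold.
\begin{enumerate}
\item \textbf{(Lateral merging)} $y_i=y_d$ and $\theta_i=0$ for all $i$.
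\item \textbf{(Ordering-flexible platoon)} The distances between longitudinally consecutive vehicles lie in $(r,\rho)$.
\item \textbf{(Cruising)} $\dot x_i=v_d$ for all $i$.
\item \textbf{(Target containment)} $\min_i z_i\le0\le\max_i z_i$.
\end{enumerate}
\end{definition}

Objectives 1--3 are finite-time versions of those in \cite[Definition 3.2]{c2te}. Objective 4 is an additional requirement, which plays the role of the target attraction in \cite{c2te}. Remark~\ref{rm:anchor} explains why a comparison with a centralized planner needs it.

\subsection{Centralized Benchmark}
For a given initial state, $\Topt$ is the infimum of $T$ over all safe admissible motions. These motions may use global information and end in any ordering.

For the analysis, number the vehicles from tail to head, in increasing lexicographic order of $(x_i(0),y_i(0))$. Put $g_k=z_{k+1}-z_k$ for $1\le k<N$. The initial state is \emph{connected} if $g_k(0)\le R$ for all $k$. With $\bar\eps=(\rho-r)/2$ and $0\le\eps\le\bar\eps$, define
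\begin{align}
\mathcal P_\eps&=\{\zeta\in\mathbb R^N:\ r+\eps\le\zeta_{k+1}-\zeta_k\le\rho-\eps\ \ \forall k,\quad \zeta_1\le0\le\zeta_N\},\notag\\
T_\eps&=\frac1U\min_{\zeta\in\mathcal P_\eps}\|z(0)-\zeta\| .\label{eq:Teps}
\end{align}
The sets $\mathcal P_\eps$ are nonempty and compact. They shrink as $\eps$ grows, so $T_\eps$ is nondecreasing in $\eps$. It is the time needed for the longitudinal motion alone, when the final gaps must keep a margin $\eps$.

\subsection{Problem Statement}

\begin{assumption}\label{as:init}
Each vehicle starts on the center line of a lane with $\theta_i(0)=0$. Vehicles on the same lane start at least $r$ apart.
\end{assumption}

\begin{assumption}\label{as:info}
Each vehicle knows its own state and the target. At the common instants $nh$, $n=0,1,\dots$, it measures the exact positions of the vehicles that it sees.
\end{assumption}

\begin{assumption}\label{as:sample}
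The step length $s:=Uh$ satisfies $12s\le\rho-r$.
\end{assumption}

Assumption~\ref{as:init} corresponds to Assumptions 2 and 4 of \cite{c2te}. Assumptions 3 and 5 of that paper are not needed. Synchronized sampling is not used in \cite{c2te}, but the shared signal $x_d(t)$ already provides a clock.

\begin{problem}\label{pb}
Under Assumptions~\ref{as:init}--\ref{as:sample}, design a feedback that produces a safe admissible motion with $T$ finite and as close to $\Topt$ as possible.
\end{problem}

\section{Prioritized Optimization Design}

\subsection{Longitudinal Control}
At each sample, vehicle $i$ orders the vehicles that it sees lexicographically by $(x,y)$. Let $i^+$ be the nearest one ahead of it and $i^-$ the nearest one behind it in this order, on any lane. Its front and rear \emph{windows} are
\begin{align}
\mathcal F_i&=\begin{cases}[\,z_{i^+}-(\rho-s),\ z_{i^+}-(r+s)\,]&\text{if $i^+$ exists},\\ [0,\infty)&\text{otherwise},\end{cases}\label{eq:F}\\
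\mathcal B_i&=\begin{cases}[\,z_{i^-}+(r+3s),\ z_{i^-}+(\rho-3s)\,]&\text{if $i^-$ exists},\\ (-\infty,0]&\text{otherwise}.\end{cases}\label{eq:B}
\end{align}
The front window has margin $s$, and the rear window has margin $3s$. The vehicle solves
\begin{equation}\label{eq:opt}
\begin{aligned}
&\operatorname*{lex\,min}_{u_i,\,\delta_F,\,\delta_B}\ (\delta_F,\ \delta_B,\ |u_i|)\\
\text{s.t.}\quad&\textbf{C1}:\ |u_i|\le U,\\
&\textbf{C2}:\ \dist(z_i+hu_i,\mathcal F_i)\le\delta_F,\\
&\textbf{C3}:\ \dist(z_i+hu_i,\mathcal B_i)\le\delta_B ,
\end{aligned}
\end{equation}
where the three costs are minimized in the order listed. Until the next sample, it applies $v_i=(v_d+u_i)/\cos\theta_i$. Hence $\dot z_i=u_i$ holds exactly for \eqref{eq:bike}, whatever the steering does.

\begin{remark}
The following observation explains the margins, although the proofs do not use it. In a uniform stream with gap $g$, an interior vehicle chooses
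\[
\begin{array}{c|ccccc}
g& r& r+2s& [r+3s,\rho-3s]& \rho-2s& \rho\\\hline
u_i& -U& +U& 0& -U& +U
\end{array}
\]
Near each end of the allowed interval, one gap value thus sustains full speed forward and another sustains full speed backward. A gap that is too short or too long can be repaired from both sides at once. The spacing itself tells distant vehicles which way to move.
\end{remark}

\subsection{Lateral Control}
A vehicle is \emph{released} at a sample if no other vehicle is at longitudinal distance less than $r$. Until the next sample, an unreleased vehicle uses $\psi_i=0$. A released one uses
\begin{equation}\label{eq:steer}
\tan\psi_i=L_i\cos^3\theta_i\;\alpha(e,q),\qquad e=y_i-y_d,\quad q=\tan\theta_i .
\end{equation}
Here $\alpha$ is the classical time-optimal feedback for a double integrator with a rate limit. With $\bar q=\tan\bar\theta$, $\bar\alpha=\tan\bar\psi/\max_iL_i$ and $\varphi(e)=-\sgn(e)\min\{\bar q,\sqrt{2\bar\alpha|e|}\}$, it is
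\[
\alpha(e,q)=\begin{cases}
\bar\alpha\sgn(\varphi(e)-q),& q\ne\varphi(e),\\
\bar\alpha\sgn(e),& q=\varphi(e),\ |e|\le\bar q^2/(2\bar\alpha),\\
0,&\text{otherwise}.
\end{cases}
\]
Solutions are piecewise smooth and satisfy the equations with right derivatives. We set
\begin{equation}\label{eq:Tlat}
\Tlat=\frac{1}{v_d-U}\left(\frac{\max_i|y_i(0)-y_d|}{\bar q}+\frac{\bar q}{\bar\alpha}\right).
\end{equation}
No stage variable has to be stored, because a released vehicle remains released (Lemma~\ref{lm:safe}).

\section{Feasibility and Convergence Analysis}

Assumptions~\ref{as:init}--\ref{as:sample} hold throughout this section. We write $z[n]=z(nh)$, and a prime denotes the value at the next sample.

\subsection{Feasibility and Safety Guarantee}
Problem \eqref{eq:opt} is always feasible. Applying \eqref{eq:compose} twice shows that its solution is unique and satisfies
\begin{equation}\label{eq:law}
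z_i'=z_i+hu_i=\Pi_{[z_i-s,\,z_i+s]}\,\Pi_{\mathcal F_i}\,\Pi_{\mathcal B_i}(z_i).
\end{equation}
Whether or not the neighbors are seen, define
\begin{align*}
f_k^-&=z_{k+1}-\rho+s,& f_k^+&=z_{k+1}-r-s&&(k<N),& f_N^-&=0,& f_N^+&=+\infty,\\
b_k^-&=z_{k-1}+r+3s,& b_k^+&=z_{k-1}+\rho-3s&&(k>1),& b_1^-&=-\infty,& b_1^+&=0 .
\end{align*}

\begin{lemma}\label{lm:basic}
At a sample at which the lexicographic order agrees with the numbering, $|z_k'-z_k|\le s$ and
\[
\begin{array}{ll@{\qquad}ll}
\mathrm{(U1)}& z_k'\le\max\{z_k-s,\ f_k^+\}, &\mathrm{(L1)}& z_k'\ge\min\{z_k+s,\ f_k^-\},\\[2pt]
\mathrm{(U2)}& z_k'\le\max\{z_k-s,\ f_k^-,\ b_k^+\}, &\mathrm{(L2)}& z_k'\ge\min\{z_k+s,\ f_k^+,\ b_k^-\},\\[2pt]
\mathrm{(U3)}& z_k'\le\max\{z_k,\ f_k^-,\ b_k^-\}, &\mathrm{(L3)}& z_k'\ge\min\{z_k,\ f_k^+,\ b_k^+\},
\end{array}
\]
with two exceptions. If $g_{k-1}>R$, then $b_k^+$ is replaced by $0$ in {\rm(U2)}. If $g_k>R$, then $f_k^-$ is replaced by $0$ in {\rm(L1)}.
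\end{lemma}

\begin{proof}
For $I=[a,b]$ we have $\Pi_I(\xi)=\min\{b,\max\{a,\xi\}\}=\max\{a,\min\{b,\xi\}\}$. By \eqref{eq:law}, all six inequalities therefore hold with the actual endpoints of $\mathcal F_k$ and $\mathcal B_k$. These are $f_k^\pm$ and $b_k^\pm$ unless an adjacent gap exceeds $R$.

If $g_k>R$, then $f_k^\pm>z_k+s$, so (U1)--(U3) are trivial. The actual upper endpoint of $\mathcal F_k$ is $+\infty$, so inserting $f_k^+$ only weakens (L2) and (L3).

If $g_{k-1}>R$, then $b_k^\pm<z_k-s$, so (L2) and (L3) are trivial. The actual lower endpoint of $\mathcal B_k$ is $-\infty$, so inserting $b_k^-$ only weakens (U3). The two remaining cases are the stated exceptions.
\end{proof}

\begin{lemma}\label{lm:safe}
The lexicographic order agrees with the numbering at every sample, and for $t\ge nh$,
\begin{equation}\label{eq:inv}
g_k(t)\ge\min\{g_k[n],r\},\qquad g_k[n]\le R\ \Longrightarrow\ g_k(t)\le\max\{g_k[n],\rho\}.
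\end{equation}
The motion is safe and admissible. A vehicle released at time $nh$ remains released, and satisfies Objective~1 from time $nh+\Tlat$ on.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lm:fejer}
For every $\zeta\in\mathcal P_{3s}$, the sequence $\|z[n]-\zeta\|$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $D=\|z-\zeta\|$. The gaps of $\zeta$ lie in $[r+3s,\rho-3s]$ and $\zeta_N\ge0$, so each term on the right of (U3) is at most $\zeta_k+D$. Likewise, using $\zeta_1\le0$, each term on the right of (L3) is at least $\zeta_k-D$.
\end{proof}

\subsection{Pre-Merging Regulation Convergence}
From now on, put $A=UT_{3s}$.

\begin{theorem}\label{th:open}
If $ns\ge A$, then $g_k[n]\ge r$ for all $k$. Hence all vehicles are released by time $T_{3s}+h$.
\end{theorem}

\begin{proof}
Choose $\zeta\in\mathcal P_{3s}$ with $\|z[0]-\zeta\|=A$. Suppose that $g_m[n]<r$. By \eqref{eq:inv}, $g_m[\nu]<r$ for all $\nu\le n$. We claim that, for these $\nu$,
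\begin{align}
z_k[\nu]&\ge\zeta_{m+1}-A+\nu s+(k-m-1)(r+2s),&&k>m,\label{eq:o1}\\
z_k[\nu]&\le\zeta_m+A-\nu s-(m-k)r,&&k\le m.\label{eq:o2}
\end{align}
Both hold at $\nu=0$, since the gaps of $\zeta$ are at least $r+3s$. Assume that they hold at some $\nu<n$, and denote their right sides by $c_k$.

Let $k>m$. Then $z_k+s\ge c_k+s$. For $k<N$, we have $f_k^+\ge c_k+(r+2s)-r-s=c_k+s$. For $k>m+1$, we have $b_k^-\ge c_k-(r+2s)+r+3s=c_k+s$. For $k=m+1$, the inequality $g_m<r$ gives $b_k^->z_k+3s$. Thus (L2) yields $z_k'\ge c_k+s$.

Let $k\le m$. Then $z_k-s\le c_k-s$. Moreover, $f_k^+\le c_k-s$ for $k<m$, and $f_m^+<z_m-s$. Thus (U1) yields $z_k'\le c_k-s$. This proves the claim.

Subtracting \eqref{eq:o2} at $k=m$ from \eqref{eq:o1} at $k=m+1$ gives $r>g_m[n]\ge r+3s-2A+2ns$. Hence $ns<A$.
\end{proof}

\subsection{Ordering-Flexible MVP Merging Convergence}
Let $\kappa=1$ if the initial state is connected, and $\kappa=2$ otherwise. Define
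\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{N,\ \inf_{6s\le\eps\le\bar\eps}\frac{UT_\eps}{\eps}\Big\}.
\end{equation}
The proof of Lemma~\ref{lm:rest} shows that $4\Lambda$ bounds the number of vehicles through which a stopping wave must pass. The controller does not use $\kappa$ or $\Lambda$.

\begin{lemma}\label{lm:close}
For all $n\ge n_1:=\lceil\kappa A/s\rceil$, one has $z[n]\in\mathcal P_0$.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}\label{lm:rest}
The vector $z[n]$ is constant for $n\ge n_1+4\lfloor4\Lambda\rfloor+3$, and its gaps then lie in $[r+3s,\rho-s]$.
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{lm:bench}
One has $T_{3s}\le T_0+3h\Lambda$ and $T_0\le\Topt\le T_0+\Tlat$.
\end{lemma}

\begin{proof}
See Appendix D.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:init}--\ref{as:sample}, the controller \eqref{eq:opt}, \eqref{eq:steer} produces a safe admissible motion of \eqref{eq:bike}, whose completion time satisfies
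\begin{equation}\label{eq:main}
T\le\kappa T_0+22h\Lambda+4h+\Tlat .
\end{equation}
In particular,
\begin{align}
T&\le\kappa\,\Topt+(22N+4)h+\Tlat,\label{eq:main1}\\
T&\le\Big(\kappa+\frac{22s}{\eps}\Big)T_\eps+4h+\Tlat\qquad\text{for every }\eps\in[6s,\bar\eps].\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Safety and admissibility follow from Lemma~\ref{lm:safe}. By that lemma and Theorem~\ref{th:open}, Objective~1 holds from time $T_{3s}+h+\Tlat$ on. By Lemmas~\ref{lm:close} and~\ref{lm:rest}, Objectives 2--4 hold from time
\[
h\big(n_1+4\lfloor4\Lambda\rfloor+3\big)\le\kappa T_{3s}+16h\Lambda+4h
\]
on. Lemma~\ref{lm:bench} and $\kappa\le2$ now give \eqref{eq:main}. For \eqref{eq:main1}, use $T_0\le\Topt$ and $\Lambda\le N$. For \eqref{eq:main2}, use $T_0\le T_\eps$ and $h\Lambda\le sT_\eps/\eps$.
\end{proof}

\begin{remark}
Theorem 5.2 of \cite{c2te} starts from gaps of at least $\rho$. In that situation, \eqref{eq:inv} gives $|x_i-x_j|\ge r$ at all times, so its collision-avoidance objective is recovered as well. With the linear class-$\mathcal K$ function used in that theorem, C2TE gives $\dot y_i=-\frac{c}{1+c}(y_i-y_d)$ for a weight $c>0$. Its completion time is therefore infinite whenever some vehicle must change lanes. An isolated vehicle is also commanded $\dot x_i=v_d-\frac{c}{1+c}z_i$, which is negative far ahead of the target.
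\end{remark}

As in \cite{c2te}, speed is an input in Theorem~\ref{th:main}, and it may jump at the samples. Measuring speeds removes the jumps, at the cost of one sample.

\begin{corollary}\label{co:acc}
Suppose in addition that $R\ge\rho+s$, that all vehicles start with $\dot x_i=v_d$, and that each measures the longitudinal speeds of itself and the vehicles it sees. Then there is a controller without memory or messages whose motion is safe and admissible, has continuous $\dot x_i$ with $|\ddot x_i|\le2U/h$, and satisfies \eqref{eq:main} with $5h$ in place of $4h$. Here $\kappa=1$ if all initial gaps are at most $R-s$, and $\kappa=2$ otherwise.
\end{corollary}

\begin{proof}
See Appendix E.
\end{proof}

\section{Performance Limits and an Example}

\subsection{Lower Bounds}
We consider deterministic controllers that produce admissible motions and are not told $N$. Such a controller is \emph{local} if any group that has so far seen no vehicle outside the group moves as it would if the other vehicles were absent. Labels, unlimited memory and continuous communication within range $R$ are allowed.

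A local controller is \emph{$h$-sampled} if it operates in rounds. At each instant $nh$, every vehicle reads the labels, states and memories of the vehicles it sees. It then updates its memory and fixes its inputs until the next sample. The initial memory depends only on the vehicle's own label and state. Our controller belongs to this class.

\begin{theorem}\label{th:lower}
Let $C\ge0$. All initial states below satisfy Assumption~\ref{as:init}.
\begin{enumerate}
\item[\rm(i)] For every local controller and every $K\in[0,2)$, some initial state on the desired lane has $T>KT_{\bar\eps}+C$.
\item[\rm(ii)] Let $K\ge0$, $Uh\le R$ and $c=r/(16(K+1)R)$. For every $h$-sampled local controller, some connected initial state on two lanes has $T>KT_0+chN+C$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix F.
\end{proof}

Since $T_0\le T_\eps\le T_{\bar\eps}$ and $\Topt\le T_0+\Tlat$, both statements also hold against $\Topt$. Part (i) holds against every $T_\eps$, so the leading factor $2$ in \eqref{eq:main2} is optimal. In part (ii), the controller cannot avoid a term of order $hN\ge h\Lambda$, however large a factor $K$ is allowed. The leading factor $1$ for connected states is optimal because $T\ge T_0$ for every admissible motion.

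\begin{remark}\label{rm:anchor}
Without Objective~4, no local controller satisfies a bound $T\le K\Topt+C$. A lone vehicle on the desired lane would have $\Topt=0$, so it would have to cruise from time $C$ on. Two vehicles starting more than $R+2UC$ apart would then never see each other.
\end{remark}

\subsection{Two Full Lanes}
\begin{example}
Let two lanes each carry $M$ vehicles, at $z=(i-\frac{M+1}{2})r$ for $i=1,\dots,M$, so that $N=2M$. The vehicles start side by side, which \cite[Assumption 3]{c2te} excludes. The span must grow by at least $Mr$, and the choice $\zeta_k=(k-M-\frac12)r$ moves no vehicle by more than $Mr/2$. Hence $T_0=Nr/(4U)$, and \eqref{eq:main} gives
\[
T\le\Big(1+\frac{88\,Uh}{r}\Big)\Topt+4h+\Tlat\qquad\text{for every }M .
\]
\end{example}

\section{Conclusion}
We have shown that ordering-flexible platoon merging can be completed exactly in finite time by a memoryless controller with bounded inputs. Up to sampling terms and one lane change, it matches the centralized minimum time for connected teams and is within the optimal factor $2$ in general. The results assume a straight road, cooperative vehicles, a shared target, synchronized sampling and exact measurements. Asynchrony, measurement noise, obstacles and mixed traffic are not covered, and we have not optimized the constant $22$.

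\section{Appendix}

\subsection{Appendix A: Proof of Lemma~\ref{lm:safe}}
Suppose that the order agrees with the numbering at samples $0,\dots,n$. At each of them, (U1) and $z_{k+1}'\ge z_{k+1}-s$ give $g_k'\ge\min\{g_k,r\}$. If $g_k\le R$, then (L1) and $z_{k+1}'\le z_{k+1}+s$ give $g_k'\le\max\{g_k,\rho\}$.

In particular, $g_k[n+1]\ge0$. If $g_k[n+1]=0$, then $g_k$ vanished at all earlier samples. In that case neither vehicle has been released, so their lateral positions are the initial ones and the tie is broken as before. By induction, the order is preserved. Gaps are affine in time between samples and $\rho\le R$, so \eqref{eq:inv} follows.

A vehicle is released exactly when its adjacent gaps are at least $r$, and this property persists by \eqref{eq:inv}. Two vehicles at longitudinal distance less than $r$ have therefore never been released. They lie on their initial center lines with zero heading. These lines differ, because vehicles $j<k$ that start on one lane satisfy
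\[
z_k(t)-z_j(t)\ge\sum_{i=j}^{k-1}\min\{g_i(0),r\}\ge\min\{z_k(0)-z_j(0),r\}=r .
\]
Thus the motion is safe.

Since $\dot x_i\ge v_d-U>0$, we may use $x_i$ as the independent variable. For a released vehicle, \eqref{eq:bike} and \eqref{eq:steer} give
\[
\frac{de}{dx_i}=q,\qquad \frac{dq}{dx_i}=\frac{\tan\psi_i}{L_i\cos^3\theta_i}=\alpha(e,q).
\]
Starting from $(e_0,0)$, the slope $|q|$ grows at rate $\bar\alpha$ until the state meets the curve $q=\varphi(e)$. The state then follows this curve to the origin and stays there. Throughout, $|q|\le\bar q$ and $|\alpha|\le\bar\alpha$, so \eqref{eq:bounds} holds.

The longitudinal distance traveled during the maneuver is $|e_0|/\bar q+\bar q/\bar\alpha$ if $|e_0|\ge\bar q^2/\bar\alpha$. Otherwise, it is $2\sqrt{|e_0|/\bar\alpha}\le|e_0|/\bar q+\bar q/\bar\alpha$. The maneuver therefore takes time at most $\Tlat$. \qed

\subsection{Appendix B: Proof of Lemma~\ref{lm:close}}
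Choose $\zeta\in\mathcal P_{3s}$ with $\|z[0]-\zeta\|=A$. By \eqref{eq:inv}, a connected state remains connected. Also, $g_m[n]>\rho$ implies $g_m[\nu]>\rho$ for all $\nu\le n$.

\medskip\noindent\emph{Claim 1.} Let $m=0$, or let $1\le m<N$ and $g_m[n]>\rho$. Then, for $\nu\le n$ and $k>m$,
\begin{equation}\label{eq:c1}
z_k[\nu]\le a_\nu+(k-m-1)(\rho-2s),\qquad a_\nu=\max\{\zeta_{m+1}+A-\nu s,\ \beta\},
\end{equation}
with $\beta=0$. If the state is connected and $m\ge1$, then \eqref{eq:c1} also holds with $\beta=\zeta_{m+1}$.

The bound holds at $\nu=0$, since the gaps of $\zeta$ are at most $\rho-3s$. Assume it at some $\nu<n$, and let $c_k$ be its right side at $\nu+1$. Since $a_\nu\le a_{\nu+1}+s$, we have $z_k\le c_k+s$ for all $k>m$. We check that each possible term on the right of (U2) is at most $c_k$.
\begin{itemize}
\item $z_k-s\le c_k$.
\item For $k<N$, $f_k^-\le c_{k+1}+s-\rho+s=c_k$.
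\item For $k>m+1$, $b_k^+\le c_{k-1}+s+\rho-3s=c_k$.
\item For $k=m+1\ge2$, the inequality $g_m>\rho$ gives $b_k^+<z_k-3s<c_k$.
\item The remaining possible term is $0$. If $\beta=0$, then $c_k\ge0$. In the connected case with $m\ge1$, this term occurs only as $f_N^-$. For $\beta=\zeta_{m+1}$, we then have $c_N\ge\zeta_{m+1}+(N-m-1)(\rho-2s)\ge\zeta_N\ge0$.
\end{itemize}

\noindent\emph{Claim 2.} Let $m=N$, or let $1\le m<N$ and $g_m[n]>\rho$. Then, for $\nu\le n$ and $k\le m$,
\begin{equation}\label{eq:c2}
z_k[\nu]\ge d_\nu-(m-k)\rho,\qquad d_\nu=\min\{\zeta_m-A+\nu s,\ \beta\},
\end{equation}
with $\beta=0$. If the state is connected and $m<N$, then \eqref{eq:c2} also holds with $\beta=\zeta_m$.

Again, the bound holds at $\nu=0$. Assume it at some $\nu<n$, and let $c_k$ be its right side at $\nu+1$, so that $z_k\ge c_k-s$ for $k\le m$. In (L1), we have $z_k+s\ge c_k$. For $k<m$, we have $f_k^-\ge c_{k+1}-\rho=c_k$. For $k=m<N$, we have $f_k^->z_k+s\ge c_k$. The term $0$ is at least $c_k$ if $\beta=0$, and it does not occur in the connected case with $m<N$. This proves Claim~2.

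\medskip
Now let $ns\ge\kappa A$. Claim~1 with $m=0$ gives $z_1[n]\le0$, and Claim~2 with $m=N$ gives $z_N[n]\ge0$. All gaps are at least $r$ by Theorem~\ref{th:open}. Suppose that $g_m[n]>\rho$ for some $m$.

\textbf{Case 1: the initial state is connected.} The second versions of the claims give $z_{m+1}[n]\le\zeta_{m+1}$ and $z_m[n]\ge\zeta_m$.

\textbf{Case 2: it is not connected.} Then $ns\ge2A$. Since $g_m[n]>0$, either $z_{m+1}[n]>0$ or $z_m[n]<0$. If $z_{m+1}[n]>0$, Claim~1 gives $z_{m+1}[n]\le\zeta_{m+1}-A$, while Lemma~\ref{lm:fejer} gives $z_m[n]\ge\zeta_m-A$. If $z_m[n]<0$, Claim~2 gives $z_m[n]\ge\zeta_m+A$, while Lemma~\ref{lm:fejer} gives $z_{m+1}[n]\le\zeta_{m+1}+A$.

In each case, $g_m[n]\le\zeta_{m+1}-\zeta_m<\rho$, which is a contradiction. \qed

\subsection{Appendix C: Proof of Lemma~\ref{lm:rest}}
Put $\ell=\lfloor4\Lambda\rfloor$. We first show that, for $1\le k<k+j\le N$ and any two samples $n,\nu$,
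\begin{equation}\label{eq:chain}
z_{k+j}[n]-z_k[\nu]\notin\big(j(r+3s),\ j(\rho-3s)\big)\quad\Longrightarrow\quad j\le\ell .
\end{equation}
Let $6s\le\eps\le\bar\eps$, and let $\zeta\in\mathcal P_\eps\subset\mathcal P_{3s}$ attain the minimum in \eqref{eq:Teps}. By Lemma~\ref{lm:fejer}, the difference in \eqref{eq:chain} lies between $j(r+\eps)-2UT_\eps$ and $j(\rho-\eps)+2UT_\eps$. The hypothesis thus gives $j\eps/2\le j(\eps-3s)\le2UT_\eps$. Since also $j<N$, we obtain \eqref{eq:chain}.

For $n\ge n_1$, Lemma~\ref{lm:close} gives $r\le g_k\le\rho$ and $z_1\le0\le z_N$. In particular, the exceptions in Lemma~\ref{lm:basic} do not occur. Set $n_2=n_1+\ell+1$ and $n_3=n_2+\ell+1$.

\medskip\noindent\textbf{Step 1: $r+2s\le g_k[n]\le\rho-s$ for $n\ge n_2$.}
Consider a sample $n\ge n_1$ at which $g_k'<r+2s$. By (U1) and $g_k\ge r$, we have $z_k'\le\min\{z_k+s,\ z_{k+1}-r-s\}$. Hence
\[
z_{k+1}'<\min\{b_{k+1}^-,\ z_{k+1}+s\}.
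\]
By (L2), it follows that $f_{k+1}^+\le z_{k+1}'<z_{k+1}+s$. This means that
\[
k+1<N,\qquad g_{k+1}<r+2s,\qquad z_{k+2}-z_{k+1}'\le r+s .
\]
If $g_k[n_1+j]<r+2s$ with $j\ge1$, we can apply this implication $j$ times, going backward in time. We obtain $z_{k+1+j}[n_1]-z_{k+1}[n_1+j]\le j(r+s)$, so $j\le\ell$ by \eqref{eq:chain}.

Next, consider a sample $n\ge n_1$ at which $g_k'>\rho-s$. By (L1) and $g_k\le\rho$, we have $z_k'\ge\max\{z_k-s,\ z_{k+1}-\rho+s\}$. Hence $z_{k+1}'>\max\{b_{k+1}^+,z_{k+1}\}$, and (U2) gives $z_{k+1}<z_{k+1}'\le f_{k+1}^-$. Since $f_N^-=0\le z_N$, this means that
\[
k+1<N,\qquad g_{k+1}>\rho-s,\qquad z_{k+2}-z_{k+1}'\ge\rho-s .
\]
Thus $g_k[n_1+j]>\rho-s$ with $j\ge1$ implies $z_{k+1+j}[n_1]-z_{k+1}[n_1+j]\ge j(\rho-s)$. Again, $j\le\ell$.

\medskip\noindent\textbf{Step 2: $g_k[n]\ge r+3s$ for $n\ge n_3$.}
For $n\ge n_2$, Step~1 gives $f_{k+1}^+\ge z_{k+1}+s\ge b_{k+1}^-$. By (L2), $z_{k+1}'\ge z_k+r+3s$. If $g_k'<r+3s$, we therefore have $z_k'>z_k$. Step~1 also gives $f_k^-\le z_k$, so (U3) yields $z_k<z_k'\le b_k^-$. This means that
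\[
k>1,\qquad g_{k-1}<r+3s,\qquad z_k'-z_{k-1}\le r+3s .
\]
Thus $g_k[n_2+j]<r+3s$ with $j\ge1$ implies $z_k[n_2+j]-z_{k-j}[n_2]\le j(r+3s)$, and $j\le\ell$.

\medskip\noindent\textbf{Step 3: all relative motion stops.}
For $n\ge n_3$, we have $b_k^-\le z_k$ and $f_k^-\le z_k\le f_k^+$ for every $k$. So \eqref{eq:law} reduces to
\begin{equation}\label{eq:last}
z_k'=\max\big\{z_k-s,\ f_k^-,\ \min\{z_k,b_k^+\}\big\}\le z_k .
\end{equation}
Say that $k$ \emph{moves at} $n$ if $z_k[n+1]<z_k[n]$. This requires $z_k[n]>f_k^-[n]$ and $z_k[n]>b_k^+[n]$. Hence vehicle $1$ never moves, and a moving vehicle $k$ has $g_{k-1}>\rho-3s$. Equation \eqref{eq:last} also gives $g_{k-1}'\ge\min\{g_{k-1},\rho-3s\}$. Once $k$ has moved, therefore, $g_{k-1}\ge\rho-3s$ forever.

Put $w_k=z_k-k(\rho-2s)$. Suppose that $k$ moves at $n>n_3$. We claim that some $i\in\{k-1,k,k+1\}$ moves at $n-1$ and satisfies
\begin{equation}\label{eq:back}
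w_k[n]\le w_i[n-1]-s .
\end{equation}
By \eqref{eq:last} at sample $n-1$, one of three cases occurs.
\begin{itemize}
\item $z_k[n]=z_k[n-1]-s$. Take $i=k$.
\item $z_k[n]=f_k^-[n-1]$. Then $f_k^-[n]<f_k^-[n-1]$, so $k<N$ and $k+1$ moves at $n-1$. Moreover, $w_k[n]=w_{k+1}[n-1]-s$.
\item $z_k[n]\le b_k^+[n-1]$. Then $b_k^+[n]<b_k^+[n-1]$, so $k-1$ moves at $n-1$. Moreover, $w_k[n]\le w_{k-1}[n-1]-s$.
\end{itemize}
Iterating \eqref{eq:back}, we find a vehicle $m$ that moves at $n_3$ and satisfies
\[
(n-n_3)s\le w_m[n_3]-w_k[n].
\]
The index changes by at most one per iteration. So every vehicle between $k$ and $m$, inclusive, moves at one of the samples $n_3,\dots,n$.

Let $j$ be the largest index below $\min\{k,m\}$ that moves at none of these samples. It exists because vehicle $1$ never moves. All vehicles $j+1,\dots,\max\{k,m\}$ move at one of them, so their rear gaps at sample $n$ are at least $\rho-3s$. This has two consequences. First, $\max\{k,m\}-j\le\ell$ by \eqref{eq:chain}. Second, $w_k[n]\ge w_j[n]-(k-j)s$.

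On the other hand, all gaps at sample $n_3$ are at most $\rho-s$, so $w_m[n_3]\le w_j[n_3]+(m-j)s$. Since $w_j[n]=w_j[n_3]$, we conclude that
\[
n-n_3\le(m-j)+(k-j)\le2\ell .
\]
Thus $z[n]$ is constant for $n\ge n_3+2\ell+1=n_1+4\ell+3$. The bounds on its gaps are those of Steps 1 and~2. \qed

\subsection{Appendix D: Proof of Lemma~\ref{lm:bench}}
We first show that
\begin{equation}\label{eq:TN}
T_\eps\le T_0+\eps N/U\qquad(0\le\eps\le\bar\eps).
\end{equation}
Given $\zeta\in\mathcal P_0$, choose $\lambda\in[0,1]$ with $(1-\lambda)\zeta_1+\lambda\zeta_N=0$. Construct $\tilde\zeta$ by projecting each gap of $\zeta$ onto $[r+\eps,\rho-\eps]$, and then translating so that $(1-\lambda)\tilde\zeta_1+\lambda\tilde\zeta_N=0$. Then $\tilde\zeta\in\mathcal P_\eps$. Any two entries of $\tilde\zeta-\zeta$ differ by at most $\eps N$, and a convex combination of them is zero. Hence $\|\tilde\zeta-\zeta\|\le\eps N$, which proves \eqref{eq:TN}. In particular, $T_{3s}\le T_0+3hN$.

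For $6s\le\eps\le\bar\eps$ and $\lambda=3s/\eps$, we have $(1-\lambda)\mathcal P_0+\lambda\mathcal P_\eps\subset\mathcal P_{3s}$. Therefore
\[
T_{3s}\le(1-\lambda)T_0+\lambda T_\eps\le T_0+3h\,UT_\eps/\eps .
\]
Together, the two bounds give $T_{3s}\le T_0+3h\Lambda$.

Now consider any admissible motion and a time $t$ after its completion. Each $z_i$ has changed by at most $Ut$, and hence so has the $k$-th smallest position, for each $k$. The sorted vector at time $t$ belongs to $\mathcal P_0$. Thus $t\ge T_0$, whatever the final ordering is.

Conversely, fix $\eps\in(0,\bar\eps]$. A planner can move $z$ affinely to a nearest point of $\mathcal P_\eps$ in time $T_\eps$, and then perform all lane changes by \eqref{eq:steer}. Each gap stays at least $\min\{g_k(0),r\}$, so this motion is safe by the argument of Appendix A. Hence $\Topt\le T_\eps+\Tlat$. Let $\eps\to0$ and use \eqref{eq:TN}. \qed

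\subsection{Appendix E: Proof of Corollary~\ref{co:acc}}
Let $\hat z(t)$ be the longitudinal motion generated by \eqref{eq:opt} with sensing range $R-s\ge\rho$, and extend it by $\hat z(t)=z(0)$ for $t<0$. We let the vehicles follow
\[
z(t)=\frac1h\int_{t-h}^t\hat z(\tau)\,d\tau .
\]
Then $\dot z$ is continuous, $\dot z(0)=0$, $\|\dot z\|\le U$ and $\|\ddot z\|\le2U/h$. At the samples,
\[
\hat z[n]=z[n]+\tfrac h2\dot z[n],\qquad \hat z[n-1]=z[n]-\tfrac h2\dot z[n].
\]
Both vectors are within $s/2$ of $z[n]$. From its current measurements, each vehicle can therefore recover all reference positions within distance $R-s$ of its own, at both samples. It computes its reference input $\hat u_i$ from \eqref{eq:opt} and applies the constant acceleration $(\hat u_i-\dot z_i[n])/h$, which reproduces $z$.

Release a vehicle at sample $n$ if its adjacent gaps in $\hat z[n-1]$ are at least $r$. Those reference gaps stay at least $r$ from time $(n-1)h$ on. By averaging, its actual gaps are at least $r$ from time $nh$ on. Vehicles that start on one lane also stay at least $r$ apart, again by averaging. Reference ties occur only between unreleased vehicles, so they are broken consistently. Safety and admissibility follow as in Appendix A.

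Finally, $z$ reaches the final value of $\hat z$ at most one sample later, and each release is delayed by at most one sample. The bound follows from the proof of Theorem~\ref{th:main}. \qed

\subsection{Appendix F: Proof of Theorem~\ref{th:lower}}
\textbf{Part (i).} Suppose that $T\le KT_{\bar\eps}+C$ for all initial states on the desired lane. Put $d=(r+\rho)/2$. First place $M$ vehicles at $z=-(M-1)d,\dots,-d,0$. Here $T_{\bar\eps}=0$, so the vehicles cruise from time $C$ on. Thus they satisfy $z_i\le UC$ at all times.

Now add one vehicle at $z=(2M-1)d$. The point $\zeta=(0,d,\dots,Md)\in\mathcal P_{\bar\eps}$ shows that $T_{\bar\eps}\le(M-1)d/U$. Until the added vehicle is seen, the others move as in the first run. Since $\rho\le R$, it must be seen before the mission is complete. Therefore
\[
\frac{(2M-1)d-UC-R}{U}\le T\le\frac{K(M-1)d}{U}+C .
\]
As $K<2$, this fails for large $M$.

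\medskip\noindent\textbf{Part (ii).} Suppose that $T\le KT_0+chN+C$ for all connected initial states on two lanes. In the first run, place $2M+1$ vehicles on the desired lane at $z=-Mr,\dots,-r,0,r,\dots,Mr$. Here $T_0=0$, so the mission is complete by time $\tau=ch(2M+1)+C$. Thus $|z_i|\le Mr+U\tau$ for all vehicles at all times.

In the second run, add $p=\lceil2U\tau/r\rceil$ vehicles on the other lane, at $z=0,r,\dots,(p-1)r$. As $M\to\infty$, we have $p/M\to4cs/r\le1/4$, so $p\le M$ for large $M$. This state is connected. Its $k$-th smallest position lies in $[\zeta_k-pr,\zeta_k]$, where $\zeta_k=(k-1-M)r$. Hence $T_0\le pr/U$, and the completion time of the second run satisfies
\begin{equation}\label{eq:up}
\limsup_{M\to\infty}\frac{T}{hM}\le4cK+\frac94c<4c(K+1)=\frac{r}{4R}.
\end{equation}

Call a vehicle \emph{affected} at sample $n$ if it is an added vehicle, or if its state or memory just before the $n$-th update differs between the runs. We claim that an affected vehicle satisfies
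\[
|z_i[n]|\le pr+n(R+s)
\]
in each run in which it is present. This holds at $n=0$. A vehicle affected at $n+1$ was either affected at $n$, or had the same position in both runs and saw an affected vehicle in one of them. It then moves by at most $s$. The claim follows by induction.

Take $n=\lfloor T/h\rfloor+1$. At this sample, the platoon of the second run has span greater than $(2M+p)r\ge2(Mr+U\tau)$. Some vehicle therefore has $|z_i[n]|>Mr+U\tau$, and it must be affected. Hence $n(R+s)>(M-p)r$. Since $s\le R$,
\[
\liminf_{M\to\infty}\frac{T}{hM}\ge\frac{3r}{4(R+s)}\ge\frac{3r}{8R},
\]
which contradicts \eqref{eq:up}. \qed

\end{document}
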